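# SHARP RATES FOR THE ITERATIVE PROPORTIONAL FITTING PROCEDURE UNDER A ONE-SIDED BOUND

Claude

*Autonomous unpublished manuscript*

Rüschendorf (1995) proved that the iterative proportional fitting procedure (IPFP) for a bivariate density converges if the conditional distributions of the second variable dominate $c$ times its target marginal, $0<c<1$. We show that under this condition each cycle contracts Hilbert's projective metric by the factor
$$\lambda(c)=\frac{\sqrt{1-c+c^2}-c}{\sqrt{1-c+c^2}+c},$$
and that no smaller factor is possible, even asymptotically. If the initial distribution is only assumed to dominate $c$ times the product of $k\ge2$ target marginals, convergence need not be geometric. The worst-case Kullback–Leibler error after $n$ steps is then of exact order $n^{-3}$. The optimal worst-case exponent in total variation is $5/2$ for two marginals and $3/2$ for three or more.

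*Key words and phrases.* Iterative proportional fitting, Sinkhorn algorithm, $I$-projection, Doeblin condition, lower bounds.

## 1. Introduction

The IPFP of Deming and Stephan (1940) adjusts a distribution $\mu$ to prescribed marginals $\nu_1,\dots,\nu_k$ by rescaling one coordinate at a time. On finite spaces it converges to the $I$-projection $\nu^*$ whenever this exists [Csiszár (1975)]. For bivariate densities, Theorem 3.5 of Rüschendorf (1995) derives convergence from a one-sided bound: the conditional distributions of the second coordinate dominate $c\nu_2$. The proof uses compactness and gives no rate.

Rates have since been found under other assumptions. For densities bounded on both sides, Birkhoff's theorem gives geometric convergence [Franklin and Lorenz (1989), Chen, Georgiou and Pavon (2016)]. Carlier (2022) and Eckstein and Lakhal (2025) obtain geometric rates for several marginals, again for bounded log-densities. Results for unbounded log-densities, under growth or regularity conditions, can be found in Eckstein (2023) and the survey of Del Moral and Jasra (2026). Brannan and Gerolin (2027) prove convergence, without a rate, for bounded densities with integrable logarithm. Ghosal and Nutz (2022) deduce the Kullback–Leibler rate $O(1/n)$ for two marginals from exponential moments of the potentials. To our knowledge, this is the best rate available under a lower bound alone.

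This paper determines how much a lower bound yields. Under Rüschendorf's condition the cross ratios of $\mu$ can be unbounded, so Birkhoff's theorem gives no contraction. We show that a full cycle is nevertheless a contraction, and we find its best constant.

The symmetric condition $\mu\ge c\,\nu_1\otimes\cdots\otimes\nu_k$ makes sense for every $k$. It gives the uniform rate $n^{-3}$ in Kullback–Leibler distance and no better. In total variation the optimal exponent depends on the number of marginals. With two marginals, Pinsker's inequality loses a full power of $n$. With three it gives the right exponent, because three marginal constraints can double an error repeatedly. All worst-case lower bounds are proved with finite, strictly positive tables.

## 2. The iterative proportional fitting procedure

Let $\mu$ be a probability measure on a product of measurable spaces $E_1,\dots,E_k$, $k\ge2$, with marginals $\mu_i$ and density $h$ w.r.t. $\mu_1\otimes\cdots\otimes\mu_k$. The targets are probability measures $\nu_i=r_i\mu_i$, and $\nu=\nu_1\otimes\cdots\otimes\nu_k$. Write
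$$I(P|Q)=\int\ln\frac{dP}{dQ}\,dP,\quad \|P-Q\|=\int|dP-dQ|,\quad H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2 .$$
These quantities do not increase on passing to marginals. For probability measures $H^2\le I$ and $\|P-Q\|^2\le2I(P|Q)$ (Pinsker's inequality). The $I$-projection $\nu^*$ minimizes $I(\cdot|\mu)$ among the measures with marginals $\nu_i$.

For factors $a=(a_1,\dots,a_k)$ put $\Phi=\prod_i a_i(x_i)$. Fitting the $i$th marginal of $\Phi\mu$ replaces $a_i$ by
$$r_i\Big/\mathbb E_\mu\Big[\prod_{j\ne i}a_j\,\Big|\,x_i\Big]\qquad(0\text{ where }r_i=0).\tag{2.1}$$
The IPFP starts from $a_i=1$ and fits the marginals in the order $1,\dots,k,1,\dots$. Let $\mu^{(n)}$ be the measure after $n$ steps, with $\mu^{(0)}=\mu$, and let $G_n=I(\nu^*|\mu^{(n)})$. For fixed $0<c<1$ we consider two conditions:

(C1) $\mu\ge c\nu$.

(C2) $k=2$, $\mu\ge c\nu$ and $\mu_1=\nu_1$.

Rüschendorf's condition is $h\ge cr_2$, which we understand $\mu_1\otimes\mu_2$-a.e. It implies that $\mu^{(1)}$ satisfies (C2). Replacing $\mu$ by $\mu^{(1)}$ changes neither the later iterates nor, when the minimal distance is finite, the $I$-projection. His condition (3.1), $h\ge u(x)r_2(y)$, reduces in the same way to (C1) if $\int u^{-1}d\nu_1<\infty$: start from the normalization of $\mu^{(1)}/u$.

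**PROPOSITION 2.1.** *Under* (C1) *the $I$-projection exists and has the form $\nu^*=\Phi^*\mu$ with factors $a^*$. Put $A_i=\int a_i\,d\nu_i$ and $A=\prod A_i$. Then $a^*$ and all iterates satisfy*
$$c^{k-1}r_i\le a_i\le 1/c,\qquad \int\ln a_i\,d\nu_i\ge0,\qquad 1\le A_i\le A\le 1/c.\tag{2.2}$$
*Moreover, $G_0\le\ln(1/c)$ and*
$$G_n-G_{n+1}=I(\mu^{(n+1)}|\mu^{(n)}),\qquad H^2(\mu_i^{(n)},\nu_i)\le k(G_n-G_{n+k}).\tag{2.3}$$

PROOF. Since $r_i\le1/c$ and $\int r_i^{-1}d\nu_i\le1$, we have $\ln r_i\in L^2(\nu_i)$. Call $a$ admissible if $\int\Phi\,d\mu\le1$ and the first two parts of (2.2) hold. The third part then follows from Jensen's inequality and (C1), and the conditional expectation in (2.1) lies between $cr_i$ and $c^{1-k}$. Fitting raises $\int\ln a_i\,d\nu_i$ by $I(\nu_i|(\Phi\mu)_i)\ge0$, with equality only if this marginal was correct. Hence fitting preserves admissibility.

In the coordinates $\ln a_i$, the admissible tuples with $a_i=0$ on $\{r_i=0\}$ form a nonempty, closed, bounded, convex subset of $\prod L^2(\nu_i)$. So $\sum\int\ln a_i\,d\nu_i$ has a maximizer $a^*$, and $\Phi^*\mu$ has the correct marginals. For admissible $a$ and any $P$ with marginals $\nu_i$,
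$$I(P|\mu)=I(P|\Phi\mu)+\sum_i\int\ln a_i\,d\nu_i .$$
This identifies $\nu^*$ and proves the identity in (2.3). The inequality follows from the triangle inequality for $H$, since each marginal is fitted within $k$ steps. Finally, $G_0\le I(\nu|\mu)\le\ln(1/c)$. □

## 3. Rates of convergence of the IPFP

For $k=2$ denote the coordinates by $x,y$. Under (C2), one cycle acts on $f=\ln a_1\in L^\infty(\nu_1)$ by
$$Tf=-\ln \mathbb E_\mu[b_f|x],\qquad b_f=r_2/\mathbb E_\mu[e^f|y].$$
With $\operatorname{osc}=\operatorname{ess\,sup}-\operatorname{ess\,inf}$, Hilbert's projective distance between $e^f$ and $e^{g}$ is $\operatorname{osc}(f-g)$. Put $\lambda=\lambda(c)=(\sqrt{1-c+c^2}-c)/(\sqrt{1-c+c^2}+c)$.

**THEOREM 3.1.** (a) *Under* (C2), $\operatorname{osc}(Tf-Tg)\le\lambda\operatorname{osc}(f-g)$ *for all $f,g\in L^\infty(\nu_1)$. For $n\ge2$ and $\delta_n=2\lambda^{\lfloor n/2\rfloor-1}\ln(1/c)$,*
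$$\Big\|\ln\frac{d\mu^{(n)}}{d\nu^*}\Big\|_\infty\le\delta_n,\qquad G_n\le\delta_n^2/2,\qquad\|\mu^{(n)}-\nu^*\|\le\delta_n .$$

(b) *For every $\lambda'<\lambda$ there is a $2\times2$ table satisfying* (C2) *with $\lim\|\mu^{(2n)}-\nu^*\|^{1/n}>\lambda'$.*

For instance, $\lambda(1/2)=2-\sqrt3$, and $1-\lambda(c)\sim2c$ as $c\to0$. Under (C1) the worst case is polynomial.

**THEOREM 3.2.** *There is a constant $C$, depending only on $k$, with the following properties.*

(a) *Under* (C1), $G_n\le Cc^{-k}n^{-3}$ *for all $n\ge1$.*

(b) *For each $n\ge c^{-(k+1)/2}$, some $2\times\cdots\times2$ table satisfying* (C1) *has $G_n\ge C^{-1}(1-c)c^{-k}n^{-3}$.*

(c) *For each positive sequence $\varepsilon_n\to0$, a single countable table satisfying* (C1) *has $G_n\ge\varepsilon_nn^{-3}$ for infinitely many $n$.*

Thus the powers of both $n$ and $c$ in (a) are optimal. Next, let $D_n(k,c)$ be the supremum of $\|\mu^{(n)}-\nu^*\|$ over all problems satisfying (C1).

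**THEOREM 3.3.** *With a constant $C$ depending only on $k$ and $c$:*

(a) $C^{-1}n^{-5/2}\le D_n(2,c)\le Cn^{-5/2}$ *for all $n\ge1$.*

(b) *If $k\ge3$, then $D_n(k,c)\le Cn^{-3/2}$ for all $n\ge1$, and $D_n(k,c)\ge C^{-1}n^{-3/2}$ for infinitely many $n$.*

Information on the initial marginals gives the rates between $n^{-3}$ and geometric decay.

**PROPOSITION 3.4.** *Assume* (C1), *and let $L\ge1$ and $1\le p<\infty$. Below, $C$ depends only on $k$ and $p$.*

(a) *If $\nu_i(r_i<\delta)\le L\delta^p$ for all $\delta>0$ and all but one index $i$, then $G_n\le CLc^{-kp}n^{-2p-1}$ for all $n\ge1$.*

(b) *If $r_i\ge1/L$ $\nu_i$-a.s. for all but one index $i$, then $G_n\le C\ln(1/c)\exp(-n\sqrt{c^k/L}\,/C)$.*

(c) *If $p>1$ and $L\ge2^p$, then for each sufficiently large $n$ some finite table satisfying the assumptions of* (a) *has $G_n\ge C^{-1}Lc^{-kp}n^{-2p-1}$.*

By Markov's inequality, the assumption in (a) always holds with $p=L=1$. This case is Theorem 3.2(a), and by Pinsker's inequality it also gives the upper bound in Theorem 3.3(b).

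## 4. Proofs and final remarks

### 4.1. The geometric rate

We estimate the derivative of $T$, a standard way to obtain contraction in Hilbert's metric [cf. Nussbaum (1994)]. The point is that this derivative satisfies a Doeblin condition with constant $1-\lambda$. Put $\kappa=c^2/(1-c)$. Then $\lambda=(\sqrt{1+\kappa}-\sqrt\kappa)^2$, and
$$\lambda^{-1/2}-\lambda^{1/2}=2\sqrt\kappa\le(1-c)^{-1}-(1-c).$$
Consequently,
$$(1-\lambda)^2=4\kappa\lambda,\qquad\lambda\ge(1-c)^2.\tag{4.1}$$

**LEMMA 4.1.** *Under* (C2), $\operatorname{osc}(T'(f)v)\le\lambda\operatorname{osc}v$ *for all $f,v\in L^\infty(\nu_1)$.*

PROOF. Since $\mathbb E_\mu[b_f|x]\ge c\int b_f\,d\nu_2>0$, the map $T$ is smooth on $L^\infty(\nu_1)$. Normalize $\int e^fd\nu_1=1$ and put $\gamma=cb_f$. Then
$$T'(f)v=\frac{\mathbb E_\mu[\gamma\bar v|x]}{\mathbb E_\mu[\gamma|x]},\qquad\bar v=\frac{\mathbb E_\mu[e^fv|y]}{\mathbb E_\mu[e^f|y]}.$$
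Write $\mu=c\nu+(1-c)\sigma$, so that $\sigma$ has first marginal $\nu_1$. Let $\omega$ and $\pi=c\nu_2+(1-c)\omega$ be the second marginals of the probability measures $e^f\sigma$ and $e^f\mu$. Then
$$c\nu_2=\gamma\pi,\qquad(1-c)\omega=(1-\gamma)\pi.\tag{4.2}$$
Put $d=c-\int\gamma\,d\omega$ and $m=\int\gamma^2d\omega$. By (4.2), $\int(1-\gamma)^{-1}d\omega\le(1-c)^{-1}$, and therefore
$$\int\frac{(\gamma-c)^2}{1-\gamma}\,d\omega\le d.\tag{4.3}$$
In particular $d\ge0$ and $m\le c^2+d$. Also by (4.2),
$$\kappa':=\frac c{1-c}\int\gamma\,d\nu_2=\kappa+d.$$
Thus
$$Y:=\kappa'^2+\kappa'-m\ge\kappa^2+\kappa-c^2=c^3/(1-c)^2 .$$

Let $X=\sqrt{Y+\gamma^2}$ and $z=\gamma+c$. We have
$$(1-\gamma-(1-c)^2)z^2\le(3c-z)z^2\le4c^3\le4(1-c)^2Y,$$
so
$$\big(X-\sqrt{Y+c^2}\big)^2\le\frac{(\gamma-c)^2z^2}{4Y+z^2}\le(1-c)^2\frac{(\gamma-c)^2}{1-\gamma}.$$
By (4.1) and (4.3), $\operatorname{Var}_\omega X\le\lambda d$. Since $\int X^2d\omega=\kappa'^2+\kappa'$, it follows that
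$$\Big(\int X\,d\omega\Big)^2\ge\kappa'^2+(1-\lambda)\kappa'+\lambda\kappa=\Big(\kappa'+\frac{1-\lambda}2\Big)^2.\tag{4.4}$$

Now let $v\ge0$. Let $\xi$ be its conditional expectation given $y$ under $e^f\sigma$, and put $t=\int ve^fd\nu_1=\int\xi\,d\omega$. Then $\bar v=\gamma t+(1-\gamma)\xi$. With $g=\mathbb E_\sigma[\gamma|x]$, Jensen's inequality and (4.2) give
$$\mathbb E_\sigma[\gamma\bar v|x]\ge tg^2,\qquad\frac c{1-c}\int\gamma\bar v\,d\nu_2=t\kappa'+\int\gamma^2(\xi-t)\,d\omega=\int(X^2-\kappa'^2)\xi\,d\omega .$$
Hence
$$T'(f)v\ge\int\frac{X^2-\kappa'^2+g^2}{\kappa'+g}\,\xi\,d\omega\ge2\int(X-\kappa')\xi\,d\omega=:\ell(v),$$
where the second inequality amounts to $(X-\kappa'-g)^2\ge0$. The functional $\ell$ is linear and does not depend on $x$, and $\ell(1)\ge1-\lambda$ by (4.4). For $0\le v\le1$ we obtain $\ell(v)\le T'(f)v\le1-\ell(1-v)$. These bounds differ by at most $\lambda$. □

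PROOF OF THEOREM 3.1. (a) Integrating Lemma 4.1 along a segment gives the contraction. By (2.2), the fixed point $f^*=\ln a_1^*$ has oscillation at most $2\ln(1/c)$. If $f-f^*$ takes values in an interval, then $\ln(b_{f^*}/b_f)$ and $Tf-f^*$ take values in the same interval. This proves the uniform bound. Hoeffding's lemma, applied to $\ln(d\mu^{(n)}/d\nu^*)$, gives $G_n\le\delta_n^2/2$, and Pinsker's inequality gives the last bound.

(b) Take $\nu_1=(p,1-p)$ and $\nu_2=(q,1-q)$ with $p=(1+\kappa)q$, and let
$$\mu(i,j)=\nu_1(i)\big(c\nu_2(j)+(1-c)1_{\{i=j\}}\big).$$
As $q\to0$, the cross ratio of $\mu$, and hence of $\nu^*$, is asymptotic to $1/(\kappa q)$. Any limit point $u\in[0,1]$ of $\nu^*(1,1)/q$ therefore satisfies $\kappa u=(1+\kappa-u)(1-u)$. That is, $u=\sqrt{(1+\kappa)\lambda}$. The squared correlation $\lambda_q$ of $\nu^*$ thus tends to $u^2/(1+\kappa)=\lambda$.

A cycle acts on $z=a_1(1)/a_1(2)$ by an injective Möbius map. Its derivative at the fixed point $z^*$ is the nontrivial eigenvalue of $T'(f^*)$. As $T'(f^*)$ is the product of the two conditional expectations under $\nu^*$, this eigenvalue is $\lambda_q$ [cf. Knight (2008)].

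The initial value $z=1$ is not fixed. Otherwise $a_1^*$ would be constant, hence so would $a_2^*$ because the matrix $\mu$ is invertible, contradicting $\mu_2\ne\nu_2$. So the successive values satisfy $|z_n-z^*|^{1/n}\to\lambda_q$. The table obtained by fitting the second marginal is a smooth function of $z$ with nonzero derivative, and the assertion follows for small $q$. □

### 4.2. Upper bounds for the Kullback–Leibler distance

In this subsection and the next, $C$ denotes constants depending only on $k$ and $p$. Put $F(z)=e^z-1-z\ge(e^{z/2}-1)^2$. For $n\ge k$ we have $\mu^{(n)}=e^S\nu^*$, where
$$S=s+\sum_i\varphi_i,\qquad s=\ln\frac A{A^*},\qquad\varphi_i=\ln\frac{a_i/A_i}{a_i^*/A_i^*}.$$
Write
$$G=G_n=\int F(S)\,d\nu^*,\qquad \Delta=G_n-G_{n+k},\qquad K=s^2+\sum_i\int\varphi_i^2\,d\nu_i .$$
The $i$th marginal of $c\Phi^*\nu\le\nu^*$ is $V_i\nu_i$, where $V_i=ca_i^*A^*/A_i^*\le1$. Note that
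$$\prod_iV_i=c^k(A^*)^{k-1}\Phi^*\ge c^k\Phi^*.\tag{4.5}$$
Integrating $F(S)$ against $c\Phi^*\nu$ gives
$$cA^*F(s)+\sum_i\int V_iF(\varphi_i)\,d\nu_i\le G.\tag{4.6}$$

As in Ghosal and Nutz (2022), we compare $G$ with its decrement. The faster rate comes from a bound for $K$ in terms of $G$, a nonlinear analogue of the weak Poincaré inequalities of Röckner and Wang (2001).

**LEMMA 4.2.** $G\le C(\Delta+\sqrt{K\Delta})$.

PROOF. Let $g_i=d\mu_i^{(n)}/d\nu_i$, and let $\pi$ be the restriction of $\mu^{(n)}$ to $\bigcap\{g_i\le4\}$. Since $g\le4(\sqrt g-1)^2$ for $g>4$, (2.3) shows that the removed mass is at most $C\Delta$. Hence $H^2(\pi_i,\nu_i)\le C\Delta$. As $\pi_i\le4\nu_i$, also $\int(d\pi_i/d\nu_i-1)^2d\nu_i\le C\Delta$.

From $S\ge1-e^{-S}$ we get $\int S\,d\pi\ge-C\Delta$. Thus $G=-\int S\,d\nu^*\le C\Delta+\int S\,d(\pi-\nu^*)$. Now apply the Cauchy–Schwarz inequality to each summand of $S$. □

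**LEMMA 4.3.** (a) *Under the assumptions of Proposition* 3.4(a), *with $B=Lc^{-kp}$, we have $K\le C(tG+Bt^{-2p})$ for all $t\ge1$.*

(b) *Under the assumptions of Proposition* 3.4(b), $K\le C\sqrt{L/c^k}\,G$ *whenever step $n$ fits the exceptional marginal.*

PROOF. Put $R=(c^k\Phi^*)^{-1/2}$ and $\tau_i=(c^kr_i)^{-1/2}$. Since $\nu^*=\Phi^*\mu$,
$$\mathbb E_{\nu^*}[R^2|x_i]\le\tau_i^2.\tag{4.7}$$
Let $W=\sum V_jF(\varphi_j)$ and $z=\max_j|\varphi_j|/(2k)$. At a point where $|S-s|<kz$, there are two indices with $\varphi_i\ge z$ and $\varphi_j\le-z$. Checking the limits at $0$ and $\infty$ shows that $F(z)F(-z)\ge z^4e^{z/2}/C$. So, by (4.5),
$$W\ge2\sqrt{V_iV_jF(z)F(-z)}\ge z^2e^{z/4}/(CR)$$
at such a point. Distinguishing whether or not $e^{z/4}\ge R/t$, we obtain everywhere
$$\max_j\varphi_j^2\le C\big((S-s)^2+tW+\ln_+^2(R/t)\big).$$
By (4.7), the event $\{R\le2\tau_i\}$ has conditional probability at least $3/4$ given $x_i$. Integrate over this event to bound $\int\varphi_i^2d\nu_i$ for each nonexceptional $i$. The exceptional $\varphi_{i_0}$ equals $S-s$ minus the others. With (4.6), this yields
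$$K\le C\Big(s^2+\int S^2d\nu^*+tG+\sum_{i\ne i_0}\int\ln_+^2(2\tau_i/t)\,d\nu_i\Big).\tag{4.8}$$

Since $A,A^*\ge1$, (4.6) gives $G\ge c(\sqrt A-\sqrt{A^*})^2\ge cs^2e^{|s|/2}/4$. Hence
$$s^2\le4tG+4\ln_+^2(1/(ct)).\tag{4.9}$$
We also use the elementary inequality $S^2\le(2+t)F(S)$ on $\{S\ge-t\}$.

(a) Here $\nu_i(\tau_i>u)\le Bu^{-2p}$ for $i\ne i_0$, and $B\ge c^{-2p}$. So the logarithmic terms in (4.8) and (4.9) are at most $CBt^{-2p}$. By (2.2), $e^{-S}\le\prod\tau_i^2$, and Hölder's inequality gives $\int e^{-S/k}d\nu^*\le c^{-k}\le B$. Thus $\int_{\{S<-t\}}S^2d\nu^*\le CBt^{-2p}$.

(b) For $t=2\sqrt{L/c^k}$ the logarithmic terms vanish. By (2.2), $|\ln(a_i/a_i^*)|\le t$ for $i\ne i_0$. By (2.1), $|\ln(a_{i_0}/a^*_{i_0})|\le(k-1)t$. Hence $|S|\le2kt$ and $\int S^2d\nu^*\le CtG$. □

PROOF OF PROPOSITION 3.4(a) AND (b). We may assume $G>0$. In case (a), put $q=2p+1$ and $t=(B/G)^{1/q}$. Then $t\ge1$, since $G\le\ln(1/c)\le B$. Lemma 4.3 gives $K\le CtG$, and Lemma 4.2 gives $\Delta\ge G/(Ct)$. Therefore
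$$(B/G_{n+k})^{1/q}\ge(B/G_n)^{1/q}+1/C\qquad(n\ge k).$$
Together with $G_n\le B$, this proves (a). In case (b), the lemmas give $\Delta\ge G\sqrt{c^k/L}\,/C$ once in every cycle after the first. □

### 4.3. Lower bounds for the Kullback–Leibler distance

We first bound the speed at which a factor can decrease. Consider a table $\mu=c'\nu+\sigma$ with $c'\ge c$ and $\sigma\ge0$. Suppose that exactly one cell of $\sigma$ has second coordinate $y$, and that its first coordinate is $x$. Just before the second marginal is fitted, the first is correct, so this cell has mass at most $\nu_1(x)$. By (2.1),
$$\frac1{a_2^{\rm new}(y)}\le c'A+\frac{\nu_1(x)}{\nu_2(y)}\,\frac1{a_2^{\rm old}(y)},\qquad\text{where }c'A\le1.\tag{4.10}$$

Choose finitely or countably many $m_j>0$ and $\Lambda_j\ge1$, $j\ge1$, with
$$\sum m_j\le c/4,\qquad\sum\Lambda_jm_j\le(1-c)/2.\tag{4.11}$$
Let $\nu_1(j)=\nu_2(j)=m_j$ and $\nu_i(j)=2m_j$ for $i\ge3$, with the remaining mass at $0$. Define
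$$\mu=c\nu+\sum_{j\ge1}\Lambda_jm_j\delta_{(j,\dots,j)}+m_0\delta_{(0,\dots,0)},$$
where $m_0\ge(1-c)/2$ makes the total mass one.

**LEMMA 4.4.** *There is $C_1=C_1(k)\ge1$ such that these tables satisfy*
$$G_n\ge\frac1{C_1n}\sum_{j:\,\Lambda_j\ge C_1c^kn^2}m_j\qquad\text{for all }n\ge1/c .$$

PROOF. For $a^*$ and every iterate, (2.2) gives $a_i(0)\ge A_i-1/2\ge A_i/2$. Since $m_0\prod a_i(0)\le1$ and $A\le1/c$, we have $A\le2^{k+2}$.

Let $d_j=\Lambda_jm_j\Phi^*(j,\dots,j)\le m_j$. Then $V_i(j)=1-d_j/\nu_i(j)$. Hence $V_1(j)=V_2(j)$, and $V_i(j)\ge1/2$ for $i\ge3$. By (4.5),
$$V_2(j)\le C(c^k/\Lambda_j)^{1/2}.$$
On the other hand, (4.10) gives $1/a_2(j)\le1+Ccn$ after $n$ steps. Thus the second marginal of $c\Phi\nu$ has mass at least $m_j/(Cn)$ at $j$, while that of $c\Phi^*\nu$ has mass $V_2(j)m_j$. The claim follows from $G_n\ge H^2(c\Phi\nu,c\Phi^*\nu)$ on passing to these marginals. □

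PROOF OF THEOREM 3.2(b), (c) AND PROPOSITION 3.4(c). For Theorem 3.2(b), use one index, with $\Lambda_1=C_1c^kn^2\ge1/c$ and $m_1=(1-c)/(4\Lambda_1)$. For Theorem 3.2(c), take $\Lambda_j=C_1c^kn_j^2$ and $m_j=C_1\varepsilon_{n_j}n_j^{-2}$, where $n_j\ge c^{-(k+1)/2}$ grows fast enough for (4.11).

For Proposition 3.4(c), take $\Lambda_1=C_1c^kn^2$ and $m_1=L(4\Lambda_1)^{-p}$. Since $p>1$, (4.11) holds for large $n$. The tail assumption follows from $r_i(1)\ge1/(2\Lambda_1)$ and $r_i(0)\ge1/2$. □

### 4.4. The total variation bound for two marginals

From now on, constants may also depend on $c$. Let $k=2$, assume (C1), and write $a,b$ for $a_1,a_2$. Put $\eta_n=\|\mu^{(n+1)}-\mu^{(n)}\|$ and $\varepsilon_n=H(\mu^{(n+1)},\mu^{(n)})$.

Each of these equals the corresponding distance between the unfitted marginal of $\mu^{(n)}$ and its target. For $n\ge2$ that target is a marginal of $\mu^{(n-1)}$, so both sequences are nonincreasing for $n\ge1$ [cf. Léger (2021)]. By (2.3) and Theorem 3.2(a), $\varepsilon_n\le Cn^{-2}$.

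**LEMMA 4.5.** $\eta_n\le Cn^{-3}$.

PROOF. Let $n\ge3$ be odd, let $\mu^{(n)}=ab\mu$, and let $b',a'$ be the next two factors. The first fitting of the second marginal multiplies its factor by at most $1/c$. Induction with (2.1), as in Lemma 4.3 of Rüschendorf (1995), gives $b'\le b/c$ and $a\le a'/c$.

Let $Q(y,dx)$ and $Q'(x,dy)$ be the conditional distributions of $\mu^{(n+1)}$. For $\delta=\nu_2-\mu_2^{(n)}$ we have $\delta Q=\mu_1^{(n+1)}-\nu_1$ and $\delta QQ'=\nu_2-\mu_2^{(n+2)}$. By (C1), (2.2) and Jensen's inequality,
$$Qa'\ge cb'\int aa'\,d\nu_1\ge cb',\qquad Qa'\ge\frac1{Q(1/a')}=\frac{r_2}{b'\,\mathbb E_\mu[a/a'|y]}\ge\frac{cr_2}{b'} .$$
So $Qa'\ge c\sqrt{r_2}$. Since $Q'(x,\cdot)\ge ca'(x)b'\nu_2$, we get $QQ'(y,\cdot)\ge c^2\sqrt{r_2(y)}\,b'\nu_2$. As $\int b'd\nu_2\ge1$, this implies
$$\eta_{n+2}\le\eta_n-2c^2\min_\pm\int\sqrt{r_2}\,d\delta^\pm .$$

Both $\delta^+$ and $\delta^-$ have mass $\eta_n/2$. From $\nu_2(r_2<t^2)\le t^2$ we obtain $|\delta|(r_2<t^2)\le\varepsilon_n^2+2\varepsilon_nt$. If $\eta_n>8\varepsilon_n^2$, take $t=\eta_n/(8\varepsilon_n)$. Then $\delta^\pm(r_2\ge t^2)\ge\eta_n/8$, so $\eta_{n+2}\le\eta_n-n^2\eta_n^2/C$.

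Thus at each odd $n\ge3$, either $\eta_n\le Cn^{-4}$ or $1/\eta_{n+2}\ge1/\eta_n+n^2/C$. Apply this to the odd indices in $[N/2,N-2]$ and use monotonicity to get $\eta_N\le CN^{-3}$. □

PROOF OF THE UPPER BOUND IN THEOREM 3.3(a). Fix $n\ge2$, put $\eta=\eta_n$, and write $S=\varphi(x)-\psi(y)$. We use monotone test functions, in the manner of Boccardo and Gallouët (1989). For bounded nondecreasing $\chi$, the marginal constraints give
$$\int|\chi(\varphi)-\chi(\psi)|\,|e^S-1|\,d\nu^*=\int(\chi(\varphi)-\chi(\psi))\,d(\mu^{(n)}-\nu^*)\le\eta\sup|\chi|.\tag{4.12}$$

Shift $\varphi$ and $\psi$ so that $0$ is a median of $\psi$ under $b^*\nu_2$. Take $\chi=\operatorname{sgn}$, and use $\nu^*\ge ca^*b^*\nu$ on the set where $\varphi\psi\le0$. This gives $\int(|\varphi|\wedge1)a^*d\nu_1\le C\eta$. In particular, a median $z_1$ of $\varphi$ under $a^*\nu_1$ satisfies $|z_1|\wedge1\le C\eta$. The same argument with $\chi=\operatorname{sgn}(\cdot-z_1)$ then gives $\int(|\psi|\wedge1)b^*d\nu_2\le C\eta$.

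For $0<z\le1$ let $\Omega=\{|\varphi|\wedge|\psi|>z/2\}$. By Hölder's inequality,
$$\nu^*(\Omega)\le\Big(\int_\Omega\sqrt{a^*b^*}\,d\nu^*\Big)^{2/3}\Big(\int\frac{d\nu^*}{a^*b^*}\Big)^{1/3}\le C(\eta/z)^{2/3}.$$
Put $Z=|\varphi|\vee|\psi|$. With $\chi$ the identity truncated at $\pm z$, (4.12) gives $\nu^*(\{Z>z\}\setminus\Omega)\le8\eta/z$. Since $\nu^*$ is a probability measure, it follows that
$$\nu^*(Z>z)\le C(\eta/z)^{2/3},\qquad\text{and hence}\qquad\int_{\{Z\le1\}}Z^{3/4}d\nu^*\le C\eta^{2/3}.$$
The choice $\chi(z)=\operatorname{sgn}(z)(|z|\wedge1)^{1/4}$ gives $\int_{\{0<Z\le1\}}(e^S-1)^2Z^{-3/4}d\nu^*\le C\eta$. On $\{Z>1\}$ use $|e^S-1|\le F(S)+2\sqrt{F(S)}$. The Cauchy–Schwarz inequality on both sets now yields
$$\|\mu^{(n)}-\nu^*\|\le C\big(\eta^{5/6}+G_n+G_n^{1/2}\eta^{1/3}\big)\le Cn^{-5/2}.\qquad\square$$

### 4.5. Lower bounds in total variation

Here we choose $\nu^*$ first. Let each $E_i$ be finite and contain a point $0$. Take a measure $\sigma$ on the product whose marginals $\sigma_i$ charge every point $v\ne0$. Take weights $\epsilon_i(v)\in(0,1]$ with $\epsilon_i(0)=1$, and assume that
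$$\sum_{v_1,\dots,v_k}\frac{\sigma(v_1,\dots,v_k)}{\prod_i\epsilon_i(v_i)}\le2^{-k-1}(1-c).\tag{4.13}$$
Let $\beta_i$ be the probability measure with $\beta_i(v)=\epsilon_i(v)\sigma_i(v)$ for $v\ne0$. Put $\vartheta=1-\|\sigma\|$ and
$$\nu^*=\sigma+\vartheta\,\beta_1\otimes\cdots\otimes\beta_k .$$
Let $\nu_i$ be the marginals of $\nu^*$, and let $w_i=\beta_i/\nu_i$. Then $\epsilon_i/2\le w_i\le2\epsilon_i$. Define
$$\mu=\frac{\nu^*}{Z\prod w_i}=\frac1Z\Big(\vartheta\nu+\frac\sigma{\prod w_i}\Big),$$
where $Z$ is the normalizing constant. By (4.13), $Z\le\vartheta+(1-c)/2$ and $\vartheta\ge1/2$, so $\vartheta/Z\ge c$. Thus (C1) holds. Since $d\nu^*/d\mu$ is a product, $\nu^*$ is the $I$-projection. Note also that $\vartheta\prod\beta_i(0)\ge1/2$.

PROOF OF THE LOWER BOUND IN THEOREM 3.3(a). Take a path $v_0,v_1,\dots,v_{4N}$ whose vertices lie alternately in $E_1$ and $E_2$. Here $v_0=0\in E_1$, and all other vertices are nonzero. Let $\sigma$ give mass $\theta N^{-5}$ to each edge, and give weight $N^{-2}$ to each nonzero vertex. Then (4.13) holds for $\theta=(1-c)/32$.

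Put $u=a_1/w_1$. By Jensen's inequality, a cycle replaces $u$ by
$$1\big/\mathbb E_{\nu^*}\big[1/\mathbb E_{\nu^*}[u|y]\,\big|\,x\big]\le \mathbb E_{\nu^*}\big[\mathbb E_{\nu^*}[u|y]\,\big|\,x\big].$$
After the first step, $u=Z/\mathbb E_{\nu^*}[1/w_2|x]$. This is at most $4$ everywhere and at most $CN^{-2}$ off $0$.

Consider the Markov chain that alternately resamples the two coordinates under $\nu^*$. At interior vertices of the path it makes a simple random walk step, except with probability at most $N^{-2}$. Start it at $v_{2N}$. By Kolmogorov's inequality and a union bound, the probability that it makes an exceptional step or reaches an end within $n$ steps is at most $2n/N^2$. Hence after $n$ steps of the IPFP, $u(v_{2N})\le Cn/N^2$. On the other hand, $u(0)\ge c/4$ by (2.2).

Choose $N=\lceil C_2\sqrt n\rceil$, with $C_2$ so large that $\ln u(v_{2N})-\ln u(0)\le-1$. This difference is an alternating sum of the values of $S=\ln(d\mu^{(n)}/d\nu^*)$ on the first $2N$ edges. So $\sum|e^S-1|\ge1/2$ over these edges, and
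$$\|\mu^{(n)}-\nu^*\|\ge\theta N^{-5}/2\ge n^{-5/2}/C.\qquad\square$$

In the last example a slowly adjusting cell sustains an error of order $n^{-3}$. A cascade of further cells doubles this error about $\frac32\log_2n$ times.

PROOF OF THE LOWER BOUND IN THEOREM 3.3(b). It suffices to treat $k=3$, since one-point spaces can be added.

*The table.* Let $J$ be a large multiple of $3$, and let $N=4^{J/3}$, so that $2^J=N^{3/2}$. Take
$$E_1=\{0,x_0,\dots,x_{J-1}\},\quad E_2=\{0,y_0,\dots,y_J\},\quad E_3=\{0,z_1,\dots,z_J\},$$
and put $x_J=0$. For $1\le j\le J$ let $s_j=\min(j,J+1-j)^2$. The measure $\sigma$ gives mass $\theta N^{-2}$ to $p_0=(x_0,y_0,0)$, and mass $m_j=\theta4^{j-J}s_j$ to each of
$$p_j=(x_{j-1},y_j,z_j),\qquad q_j=(x_j,y_j,0),\qquad q_j'=(x_j,0,z_j).$$
The weights are $1/N$ at $x_0$, $\alpha/N$ at $y_0$, and $\alpha s_j^{-2}$ at the nonzero points with index $j\ge1$.

The left side of (4.13) is at most $C\theta\alpha^{-3}$, because $\sum4^{j-J}s_j^7\le C$. We first choose $\alpha$ small, as specified below, and then $\theta$ so that (4.13) holds. The constants $C$ do not depend on $\alpha$, $\theta$ or $J$.

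By Theorem 3.2(a), some $n\in[N,2N]$ has $G_n-G_{n+3}\le CN^{-4}$. Fix this $n$. Every point has target mass at least $\theta N^{-3}$, so for large $J$, (2.3) gives
$$|\mu_i^{(n)}(v)-\nu_i(v)|\le CN^{-2}\sqrt{\nu_i(v)}\qquad(v\in E_i).\tag{4.14}$$
Suppose that $D=\|\mu^{(n)}-\nu^*\|\le\delta2^{-J}$. We derive a contradiction for small $\delta=\delta(c)>0$ and large $J$.

Write $d\mu^{(n)}/d\nu^*=e^S=e^{S_0}u_1u_2u_3$, where $u_i$ is proportional to $a_i/w_i$ and $u_i(0)=1$. Put $X_j=\ln u_1(x_j)$. The cell $(0,0,0)$ shows that $|S_0|\le CD$.

*The slow cell forces $X_0\le-1$.* We have $\nu_1(x_0)/\nu_2(y_0)\le1+9/N$, so (4.10) gives $a_2(y_0)\ge1/(CN)$. Together with $a_2(0)\le1/c$, this yields $u_2(y_0)\ge1/(C\alpha)$. By (4.14) at $y_0$,
$$e^{S_0+X_0}u_2(y_0)=e^{S(p_0)}\le4$$
for large $J$. Hence $X_0\le-1$ if $\alpha$ is small enough.

*The cascade forces $|X_0|<1$.* Put $\rho=e^S-1$, and let $R_j$ be the maximum of $|\rho|$ on $p_j,q_j,q_j'$. Let $\rho_i(v)$ be the conditional mean of $\rho$ under $\beta_1\otimes\beta_2\otimes\beta_3$, given that coordinate $i$ equals $v$. Then $|\rho_i(0)|\le CD$ and $1+\rho_i(v)=(1+\rho_i(0))u_i(v)$. Moreover,
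$$u_2(y_j)=(1+\rho(q_j))e^{-S_0-X_j},\qquad u_3(z_j)=(1+\rho(q_j'))e^{-S_0-X_j}.$$

Let $1\le j<J$ and suppose $|X_j|\le1$. Then $|\rho_i(v)|\le C(R_j+|X_j|+D)$ for $v=x_j,y_j,z_j$. Apply (4.14) at $y_j$, $z_j$ and $x_j$, and divide by $m_j$. This shows that each of
$$\rho(p_j)+\rho(q_j),\qquad\rho(p_j)+\rho(q_j'),\qquad\rho(q_j)+\rho(q_j')+\frac{m_{j+1}}{m_j}\rho(p_{j+1})$$
has modulus at most $C\alpha s_j^{-2}(R_j+|X_j|+D)+CN^{-2}m_j^{-1/2}$. Solving these three relations gives
$$R_j\le\frac{2s_{j+1}}{s_j}R_{j+1}+C\alpha s_j^{-2}(R_j+|X_j|+D)+CN^{-2}m_j^{-1/2}.\tag{4.15}$$
We require $C\alpha\le1/2$ here. The product form of $e^S$ also gives, for $1\le j\le J$,
$$X_{j-1}=2X_j+S(p_j)-S(q_j)-S(q_j')+S_0 .$$
Consequently,
$$|X_{j-1}|\le2|X_j|+6R_j+CD\qquad\text{if }R_j\le1/2.\tag{4.16}$$

Put
$$W_j=2^{j+1}s_{j+1}R_{j+1}+2^j|X_j|,\qquad\zeta_j=2^jD+2^js_jN^{-2}m_j^{-1/2}.$$
Then $\sum\zeta_j\le2\delta+J^2(\theta N)^{-1/2}$. Since $X_J=0$ and $R_J\le D/\theta$, (4.16) gives $W_{J-1}\le C\delta/\theta$.

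If $W_j+\zeta_j$ is below a sufficiently small constant, then $|X_j|\le1$, and (4.15) gives $R_j\le1/2$. In that case (4.15) and (4.16) together imply
$$W_{j-1}\le(1+C/s_j)W_j+C\zeta_j .$$
Since $\sum1/s_j\le4$, the product of the factors $1+C/s_j$ is bounded independently of $J$. For small $\delta$ and large $J$, downward induction therefore preserves the smallness condition and gives
$$|X_0|\le W_0\le C\big(\delta/\theta+J^2(\theta N)^{-1/2}\big)<1 .$$
This contradicts $X_0\le-1$. Hence $D>\delta N^{-3/2}\ge\delta n^{-3/2}$. □

**REMARKS.**

(a) The examples are not special to discrete spaces. Replace each point $v\in E_i$ by an interval of length $\nu_i(v)$. This gives step densities on $[0,1]^k$ with uniform target marginals and the same errors.

(b) The direct analogue of Rüschendorf's condition for three marginals is $h\ge cr_2r_3$. It makes $\mu^{(1)}$ satisfy (C1), so the rate $n^{-3}$ applies. No better rate holds: add an independent first coordinate to the two-way tables of Theorem 3.2. Thus Theorem 3.1 does not extend to this condition. By Proposition 3.4(b), geometric convergence returns when $k-1$ of the initial marginals are correct.

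(c) We have not determined the dependence on $c$ in Theorem 3.3, nor whether the factor $c^{k/2}$ in Proposition 3.4(b) is optimal for $k\ge3$. Overlapping multivariate marginals are not treated here.
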